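# Sharp competitive guarantees and optimal regret for degradation-aware battery optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the operation of a battery with a finite degradation budget, modelled as online resource allocation with calendar aging over $T$ rounds. On adversarial requests, known no-regret algorithms are guaranteed the optimal competitive ratio $\alpha$ only up to an additive loss of order $\sqrt T$ or more. We give a deterministic algorithm with $\mathcal O(\sqrt T)$ regret on i.i.d. requests whose additive loss is $\mathcal O\big(T(\log T/T)^{\lceil\alpha\rceil/2}\big)$. This is $\mathcal O(\log T)$ for every $\alpha$, and it tends to zero when $\alpha>2$. For every non-integer $\alpha$ we prove a matching lower bound for all deterministic algorithms. A second algorithm keeps both guarantees and has $\mathcal O(\log T)$ regret on regular distributions.

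## I. Introduction

A battery energy storage system (BESS) earns revenue by cycling, and every cycle uses up part of its life. Its operator must therefore put a price on degradation without knowing what later opportunities will be worth. Too low a price wears the battery out early. Too high a price leaves it idle while it continues to age.

Umenberger and Osguthorpe Rasmussen [1] cast this task as online resource allocation. Degradation per round lies between $\underline b$ and $\bar b$, and the budget for $T$ rounds is $\rho T$. Their main theorems give one deterministic algorithm with regret $\mathcal O(\sqrt{T\log T})$ on i.i.d. requests and, on arbitrary requests,
$$\mathsf{OPT}\le\alpha\cdot\mathsf{ALG}+\mathcal O(\sqrt{T\log T}),\qquad \alpha=\frac{\bar b-\underline b}{\rho-\underline b}.$$
After a change of variables, the method of Balseiro, Lu and Mirrokni [2] reduces both error terms to $\mathcal O(\sqrt T)$. As noted in [1], guarantees of this kind fall short of a standard competitive ratio, which requires a bounded additive term. We determine how small that term can be.

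### A. Contributions

1. Algorithm 1 has $\mathcal O(\sqrt T)$ regret (Theorem 1) and additive loss $\mathcal O\big(T(\log T/T)^{\lceil\alpha\rceil/2}\big)$ (Theorem 2). For $\alpha>2$ it is $\alpha$-competitive in the standard sense.
2. For non-integer $\alpha$, no deterministic algorithm has additive loss of smaller order, whatever its regret (Theorem 3). For integer $\alpha$, our bounds differ by a factor $(\log T)^{\alpha/2}$.
3. Algorithm 2 keeps both guarantees of Algorithm 1 and has $\mathcal O(\log T)$ regret on regular distributions (Theorem 4).

| Method | Worst-case regret | Regret under regularity | Additive loss at ratio $\alpha$ |
|---|---|---|---|
| [1] | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ |
| Mirror descent [2] | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Re-solving [6] | – | $\log T$ | – |
| Algorithm 2 | $\sqrt T$ | $\log T$ | $T(\log T/T)^{\lceil\alpha\rceil/2}$ |

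These results concern rates in $T$ for fixed $\alpha$. The constants are large and have not been tuned for practical horizons.

### B. Organization

§II fixes the model and §III discusses earlier work. §IV contains Algorithm 1 and the lower bound, and §V contains Algorithm 2. Full proofs are in the appendices.

## II. Preliminaries

### A. Online resource allocation problem

We use the model of [1]. In round $t\in\{1,\dots,T\}$ the agent sees a request $\gamma_t=(f_t,b_t,\mathcal X_t)$ and chooses $x\in\mathcal X_t$. It earns $f_t(x)$ and consumes $b_t(x)$ of a budget $\rho T$. For a BESS, a round is a day, an action is a dispatch schedule, and consumption is lost state of health.

**Assumption 1.** For known constants $\bar f$ and $0\le\underline b<\rho<\bar b$, every request satisfies $0\le f\le\bar f$ and $\underline b\le b\le\bar b$. The idle action $0$ is always available, and $b(0)=\underline b$ (calendar aging).

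No convexity is assumed. Maxima are attained, and ties are broken by a fixed measurable rule. We take $\bar f=1$, since all bounds scale with $\bar f$. Logarithms are natural. Put
$$c_t(x)=\frac{b_t(x)-\underline b}{\bar b-\underline b}\in[0,1],\qquad r=\frac1\alpha\in(0,1).\tag{1}$$
Then $c_t(0)=0$, and the budget constraint becomes $\sum_t c_t(x_t)\le rT$.

### B. Offline solution and dual problem

The benchmark is
$$\mathsf{OPT}=\max\Big\{\sum_{t=1}^Tf_t(x_t):\ x_t\in\mathcal X_t,\ \sum_{t=1}^Tc_t(x_t)\le rT\Big\}.\tag{2}$$
This is the quantity bounded by the duality argument of [1]. The model of [1] also has a null action for a depleted battery, which we treat in §IV-E.

Given a price $\mu\ge0$, the opportunity cost policy selects
$$x_t(\mu)\in\arg\max_{x\in\mathcal X_t}\{f_t(x)-\mu c_t(x)\}.\tag{3}$$
Our algorithms choose $\mu_t$ from earlier requests and *plan* the action $x_t=x_t(\mu_t)$. With $m_t=\max f_t$, write
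$$R_t=f_t(x_t),\quad y_t=c_t(x_t)-r,\quad Q_t=\sum_{s\le t}y_s,\quad S_t=\sum_{s\le t}(R_s-rm_s).\tag{4}$$
Thus $Q_t$ is the overspend relative to an even pace, and $S_t$ is the surplus over a $1/\alpha$ share of the unconstrained reward.

Planned actions are executed until the first round $\zeta$ in which planned consumption exceeds $rT$. From round $\zeta$ on, the agent idles. All updates use planned quantities, and $\mathsf{ALG}$ is the reward actually earned.

Comparing $x_t$ with the idle action gives $R_t-\mu_tc_t(x_t)\ge0$. In particular, $\mu_t\ge\alpha$ implies $y_t\le0$. It also follows that $\alpha(R_t-\mu_tc_t(x_t))\ge f_t(x)-\mu_tc_t(x)$ for all $x\in\mathcal X_t$, that is,
$$\alpha R_t\ge f_t(x)+\alpha\mu_ty_t+\mu_t(1-c_t(x)).\tag{5}$$

For i.i.d. requests, define
$$\psi(\mu)=\mathbb E\max_x\{f(x)-\mu c(x)\},\qquad \bar m=\psi(0),\qquad V=\inf_{\mu\ge0}\{\psi(\mu)+r\mu\}.$$
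Then $0\le V\le\bar m\le1$, and weak duality gives $\mathbb E\,\mathsf{OPT}\le TV$. Writing $\mathbb E_{t-1}$ for expectation given the first $t-1$ requests,
$$\mathbb E_{t-1}R_t=\psi(\mu_t)+r\mu_t+\mu_t\mathbb E_{t-1}y_t\ge V+\mu_t\mathbb E_{t-1}y_t.\tag{6}$$

### C. Measures of performance

For requests drawn i.i.d. from $\mathcal P$, let $\mathsf{Regret}_{\mathcal P}(T)=\mathbb E[\mathsf{OPT}-\mathsf{ALG}]$, and let $\mathsf{Regret}(T)$ be its supremum over $\mathcal P$. The *additive loss* is
$$\beta(T)=\sup_{\gamma_1,\dots,\gamma_T}\{\mathsf{OPT}-\alpha\cdot\mathsf{ALG}\}.$$
An algorithm is *asymptotically $\alpha$-competitive* if $\beta(T)\le o(T)$, and *$\alpha$-competitive* if $\beta(T)$ is bounded above. Implicit constants depend only on $\alpha$ unless stated otherwise.

## III. Related work

### A. Degradation-aware BESS optimization

Penalties on degradation are widely used in battery dispatch; see the review [7]. Kumtepeli et al. [8] estimate the penalty from past revenue. The algorithm of [1] adds a mirror descent correction to an estimate of this kind, and is our starting point.

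### B. Online resource allocation

Balseiro, Lu and Mirrokni [2] obtain $\mathcal O(\sqrt T)$ regret and additive loss for nonconvex requests. Inequalities (5) and (6) come from their analysis. The regret order cannot be improved in general [2, Lemma 1], and Balseiro and Gur [3] show that the ratio cannot be improved. Recent extensions to general constraints [4] and replenishable budgets [5] also have additive terms of order $\sqrt T$, up to logarithms. Braverman et al. [9] obtain horizon-independent bounds for a different problem, in which play is fractional and the benchmark is a finite class of well-paced experts.

For purely stochastic input, re-solving the empirical dual problem gives $\mathcal O(\log T\log\log T)$ regret [10] and $\mathcal O(\log T)$ regret [6] under regularity conditions. Order $\log T$ is necessary even for uniformly distributed values [11]. The new content of Theorem 4 is that this rate is compatible with the adversarial guarantee.

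### C. Online learning with a protected baseline

Our multiplicative update is the Prod rule [12]. The tradeoff between constant regret to one comparator and $\sqrt{T\log T}$ regret to others is due to Even-Dar et al. [13], and Prod was used for this purpose in [14]. Geometrically increasing thresholds and values are familiar from online knapsack problems [15]. Our lower bound uses the backward induction of Cover [16], in the form of binomial option replication [17]. The guard in Algorithm 2 follows the idea of conservative bandits [18], and resembles the consistency constraints of [1].

## IV. Robust algorithm

### A. Additional notation

Let
$$L=\lceil\alpha\rceil,\quad N=\lceil\sqrt{T\log T}\rceil,\quad \eta=\sqrt{\frac{\log T}{T}},\quad G=\frac{\sqrt T}{2(1-r)},\quad D=(L+4)N,\quad A=3\alpha^2D,\tag{7}$$
$$n=\Big\lfloor\frac{T-2N}{L-1}\Big\rfloor,\quad h=n-rT,\quad t_j=2N+(j-1)n,\quad v_j=(A/h)^{L-j}\quad(1\le j\le L).\tag{8}$$
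Since $L-1<\alpha$, we have $h=\Theta(T)$. Throughout, $T$ is large enough that $T\ge\max\{36,2\alpha\}$ and $h\ge2A$. On the finitely many other horizons the algorithm may simply idle.

Let $\tau$ be the first $t$ with $Q_t\le-D$, or $T$ if there is none. The *price floor* is
$$\lambda_t=\sum_{j=1}^{L-1}v_j\,\mathbf 1\{t_j<t\le\tau\}.\tag{9}$$
We call the $j$th term *layer* $j$. The floor rises on a fixed schedule, and is removed for good once the algorithm is $D$ units below an even pace.

### B. A robust algorithm

> **Algorithm 1 (Robust algorithm).**
>
> 1. *Warm-up.* Use $\mu_t=0$ until the warm-up has earned at least $G$ or has lasted $N$ rounds.
> 2. If it earned at least $G$, select additive mode and start the correction at $\phi=0$. Otherwise select multiplicative mode and start at $\phi=T^{-L}$.
> 3. In each remaining round use $\mu_t=\lambda_t+\phi_t$, and update
> $$\phi_{t+1}=\begin{cases}\max\{0,\ \phi_t+y_t/\sqrt T\}&\text{in additive mode},\\ \max\{T^{-L},\ \phi_t(1+\eta y_t)\}&\text{in multiplicative mode}.\end{cases}\tag{10}$$

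Each round requires one solution of (3). No upper bound on the optimal multiplier has to be supplied.

### C. Stochastic i.i.d. request model

**Theorem 1 (Regret bound).** *Algorithm 1 satisfies $\mathsf{Regret}(T)=\mathcal O(\sqrt T)$.*

The proof is in Appendix A.2. The difficulty is that multiplicative mode may run out of budget about $\sqrt{T\log T}$ rounds early. However, in either mode the number of lost rounds is $\mathcal O(\sigma+\sqrt T)$, where $\sigma$ is the length of the warm-up. A long warm-up occurs only when rounds are worth little. Wald's identity makes this precise: $\bar m\,\mathbb E\sigma\le G+1$.

### D. Adversarial request model

**Theorem 2 (Competitive ratio).** *On every request sequence, Algorithm 1 satisfies*
$$\mathsf{OPT}-\alpha\cdot\mathsf{ALG}\le\frac{A^L}{h^{L-1}}+\alpha T^{1-L}=\mathcal O\Big(T\Big(\frac{\log T}{T}\Big)^{\lceil\alpha\rceil/2}\Big).$$

The proof, in Appendix A.3, rests on the last term of (5). The offline solution consumes at most $rT$, so a layer of height $v_j$ that lasts $rT+h$ rounds earns a credit of $hv_j$ through this term. Maintaining the layer costs at most $Av_j$. As $hv_j=Av_{j+1}$, each layer pays for the next, and the last one pays for early depletion. If the floor is removed before then, the algorithm has saved so much that it cannot run out. Only the first layer is left unpaid.

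**Theorem 3 (Lower bound).** *Fix $\alpha>1$. There is $\delta_\alpha>0$ such that, for all large $T$, every deterministic algorithm has*
$$\beta(T)\ge\begin{cases}\delta_\alpha\,T(\log T/T)^{\lceil\alpha\rceil/2}&\text{if $\alpha$ is not an integer},\\ \delta_\alpha\,T^{1-\alpha/2}&\text{if $\alpha$ is an integer}.\end{cases}$$
*This holds even when every request has only two actions.*

The proof is in Appendix B.1. Together the two theorems give the following.

**Corollary 1.** *If $\alpha>2$, Algorithm 1 is $\alpha$-competitive. If $1<\alpha<2$, no deterministic algorithm is $\alpha$-competitive, and the optimal additive loss is $\Theta(\log T)$.*

Determinism matters in Theorem 3. Playing greedily in $\lfloor rT\rfloor$ uniformly chosen rounds has expected additive loss at most $\alpha$, although its regret is linear.

### E. Relationship to existing algorithms

*1) Online resource allocation.* The analysis in [1], following [2], uses only that the last term of (5) is nonnegative. It then pays separately for the error of gradient descent and for early depletion. In Algorithm 1, the first cost is covered by the warm-up or avoided by multiplicative mode, and the floor covers the second.

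*2) Early retirement.* In [1] a battery may be worn out before round $T$, after which it neither earns nor ages. Say that a policy *retires* once its remaining resource is below $\underline b$. Let $\mathsf{OPT}^{\rm ret}\ge\mathsf{OPT}$ be the offline optimum when retirement is allowed.

**Proposition 1 (Early retirement).** *Let $\underline b>0$.*

*(a) In (8) and (9), replace $L$ by $L'=\lceil\bar b/\rho\rceil$ and $r$ by $\rho/\bar b$. Then Theorem 1 still holds, and $\mathsf{OPT}^{\rm ret}-\alpha\cdot\mathsf{ALG}\le\mathcal O\big(T(\log T/T)^{L'/2}\big)$. The constants now also depend on $\bar b/\rho$.*

*(b) Theorem 3 holds for algorithms that may retire, with a constant depending on $\underline b,\rho,\bar b$.*

*(c) No deterministic algorithm has both sublinear regret against $\mathsf{OPT}^{\rm ret}$ and a finite asymptotic competitive ratio.*

The proof is in Appendix B.2. By (a), additive loss $\mathcal O(\log T)$ is attainable against either benchmark. By (c), a robust algorithm cannot be no-regret against the larger one, which is why regret is measured against (2).

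## V. Guarded re-solving algorithm

We now add a first stage that learns the price from past requests, and hands over to a robust rule when needed.

### A. Additional notation and assumptions

Let $r_t=r-Q_{t-1}/(T-t+1)$ be the remaining budget per remaining round. For $t\ge2$ define
$$\hat C_t(\mu)=\frac1{t-1}\sum_{s<t}c_s(x_s(\mu)),\qquad \hat\mu_t=\inf\{\mu\ge0:\hat C_t(\mu)\le r_t\}.\tag{11}$$
Each $c_s(x_s(\mu))$ is nonincreasing in $\mu$ and at most $1/\mu$, so $\hat\mu_t$ is finite when $r_t>0$. Call $\hat\mu_t$ *accurate* if $\hat C_t(\hat\mu_t)\le r_t+\frac1{t-1}$ and, in case $\hat\mu_t>0$, also $\hat C_t(\hat\mu_t)\ge r_t-\frac1{t-1}$.

**Definition 1.** Let $C(\mu)=\mathbb E\,c(x(\mu))$. A distribution is *regular* if $C$ is continuous on $[0,\infty)$ and there are $\mu^\star,\nu>0$ with $C(\mu^\star)=r$ and $|C(\mu)-r|\ge\nu|\mu-\mu^\star|$ for $\mu$ near $\mu^\star$.

For example, take $\mathcal X=\{0,1\}$, $c(x)=x$ and $f(x)=mx$ with $m$ uniform on $[0,1]$. Then $C(\mu)=(1-\mu)^+$, so this distribution is regular.

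### B. The algorithm

> **Algorithm 2 (Guarded re-solving).** At the start of round $t$, *exit* if one of the following holds:
>
> - (E1) the remaining budget $(T-t+1)r_t$ is below $1$;
> - (E2) $t\ge2$ and $\hat\mu_t$ is not accurate;
> - (E3) at least $\sqrt T$ overrides have occurred;
> - (E4) $t>N$ and $S_{t-1}-\alpha Q_{t-1}^+<3\alpha^2\sqrt T$.
>
> Otherwise use $\mu_t=\hat\mu_t$ if $S_{t-1}\ge1$, and $\mu_t=0$ (an *override*) if $S_{t-1}<1$.
>
> Let $\pi$ be the number of rounds played before exit, with $\pi=T$ if there is no exit. If $\pi\le N$, continue with Algorithm 1 from its warm-up, without resetting $t$ or $Q_t$. If $\pi>N$, continue with $\mu_t=\phi_t$ in additive mode, starting from $\phi=0$.

### C. Computational considerations

Finding $\hat\mu_t$ is a one-dimensional search over a monotone function. Each evaluation solves (3) for the stored requests. For accept/reject requests, $\hat\mu_t$ is a weighted quantile. The analysis assumes that it is computed exactly.

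### D. Algorithm properties

**Theorem 4 (Logarithmic regret with robustness).** *Algorithm 2 has the following properties.*

*(a) It satisfies the bound of Theorem 2 on every request sequence.*

*(b) $\mathsf{Regret}(T)=\mathcal O(\sqrt T)$.*

*(c) For every regular $\mathcal P$, $\mathsf{Regret}_{\mathcal P}(T)=\mathcal O(\log T)$, with a constant depending on $\mathcal P$ and $\alpha$.*

The proof is in Appendix C. On a regular distribution the surplus $S_t$ grows linearly. As a result, the expected number of overrides is bounded, and the expected number of rounds after exit is $\mathcal O(\log T)$.

## VI. Conclusions

The square-root additive loss in the guarantees of [1] and [2] can be replaced by a logarithmic or vanishing one, while regret has the optimal order both in the worst case and on regular distributions. For non-integer $\alpha$ the additive loss is optimal among deterministic algorithms. We have not determined the power of $\log T$ at integer $\alpha$. In particular, it remains open whether a deterministic algorithm can have bounded additive loss at $\alpha=2$.

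## References

[1] J. Umenberger and A. Osguthorpe Rasmussen, "Robust and learning-augmented algorithms for degradation-aware battery optimization," arXiv:2601.17193, 2026.

[2] S. Balseiro, H. Lu and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, 71(1), 2023.

[3] S. Balseiro and Y. Gur, "Learning in repeated auctions with budgets: Regret minimization and equilibrium," *Management Science*, 65(9), 2019.

[4] E. F. Chiefari, F. E. Stradi, M. Castiglioni and A. Marchesi, "Online resource allocation with general constraints," arXiv:2605.10519, 2026.

[5] E. F. Chiefari, F. E. Stradi and A. Marchesi, "Online resource allocation with replenishable budgets," arXiv:2609.35384, 2026.

[6] W. Ma, Y. Cao, D. H. K. Tsang and D. Xia, "Optimal regularized online allocation by adaptive re-solving," arXiv:2209.00399, 2022.

[7] N. Collath et al., "Aging aware operation of lithium-ion battery energy storage systems: A review," *Journal of Energy Storage*, 55, 2022.

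[8] V. Kumtepeli et al., "Depreciation cost is a poor proxy for revenue lost to aging in grid storage optimization," *American Control Conference*, 2024.

[9] M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue, "Optimally pacing budget spending and learning," arXiv:2610.11074, 2026.

[10] X. Li and Y. Ye, "Online linear programming: Dual convergence, new algorithms, and regret bounds," *Operations Research*, 70(5), 2022.

[11] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," *Operations Research*, 2024.

[12] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 66, 2007.

[13] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, 72, 2008.

[14] A. Sani, G. Neu and A. Lazaric, "Exploiting easy data in online optimization," *NeurIPS*, 2014.

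[15] Y. Zhou, D. Chakrabarty and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," *WINE*, 2008.

[16] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Fourth Prague Conference on Information Theory*, 1965.

[17] J. Cox, S. Ross and M. Rubinstein, "Option pricing: A simplified approach," *Journal of Financial Economics*, 7(3), 1979.

[18] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári, "Conservative bandits," *ICML*, 2016.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed., Wiley, 1968.

[20] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18(3), 1990.

## Appendix A. Proofs for robust algorithm

For use in Appendix C, we allow Algorithm 1 to start after $\pi\le N$ rounds played with other prices, where $\pi$ is a stopping time and $S_\pi\ge0$. Theorems 1 and 2 are the case $\pi=0$. Let $\sigma$ be the length of the warm-up and $t_0=\pi+\sigma\le2N$. The floor is zero up to round $t_0$.

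### A.1 Preliminary bounds

**Lemma 1 (Depletion).** *For any price rule, $\mathsf{ALG}=\sum_tR_t$ if $Q_T\le0$, and $\mathsf{ALG}\ge\sum_tR_t-\alpha Q_\zeta-1$ otherwise. For i.i.d. requests,*
$$\mathsf{Regret}_{\mathcal P}(T)\le1+\mathbb E\sum_{t=1}^T(V-R_t)+\alpha\bar m\,\mathbb E\max_{0\le t\le T}Q_t.\tag{12}$$

*Proof.* If $Q_T\le0$, every planned action is executed, and we set $\zeta=T$. Otherwise $Q_\zeta>r(T-\zeta)$, so the number of lost rounds is $T-\zeta+1\le\alpha Q_\zeta+1$.

In both cases $T-\zeta\le\alpha\max_{0\le t\le T}Q_t$ and $\mathsf{ALG}\ge\sum_tR_t-1-\sum_{t>\zeta}m_t$. The event $\{t>\zeta\}$ is independent of $m_t$, so the last sum has mean $\bar m\,\mathbb E(T-\zeta)$. Now use $\mathbb E\,\mathsf{OPT}\le TV$. ∎

**Lemma 2 (Correction).** *Suppose the correction is started after some round $t_0$, and $\mu_t\ge\phi_t$ thereafter. Let $t_0\le s\le t\le T$.*

- *In additive mode, $Q_t-Q_s\le(\alpha+1)\sqrt T$ and $\sum_{u>t_0}\phi_uy_u\ge-\sqrt T/2$.*
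- *In multiplicative mode, $Q_t-Q_s\le(L+2)N$ and $\sum_{u>t_0}\phi_uy_u\ge-T^{1-L}$.*

*Proof.* If $\phi_u\ge\alpha$, then $y_u\le0$ and the correction does not increase. Hence $\phi\le\alpha+1$ in additive mode, and $\phi\le2\alpha$ in multiplicative mode.

In additive mode,
$$y_u\le\sqrt T(\phi_{u+1}-\phi_u),\qquad \phi_{u+1}^2\le\phi_u^2+2\phi_uy_u/\sqrt T+1/T.$$
Summing these gives the two claims.

In multiplicative mode, $\eta\le1/2$ gives $\log\phi_{u+1}-\log\phi_u\ge\eta y_u-\eta^2$. Therefore
$$\eta(Q_t-Q_s)\le\log(2\alpha T^L)+\eta^2T\le(L+2)\log T.$$
Also $\phi_u(1+\eta y_u)\ge(1-\eta)T^{-L}$, so $\phi_{u+1}\le\phi_u+\eta\phi_uy_u+\eta T^{-L}$. Sum this and use $\phi_{T+1}\ge T^{-L}=\phi_{t_0+1}$. ∎

Since $t_0\le2N$, $y_t\le1$ and $(\alpha+1)\sqrt T\le(L+2)N$, Algorithm 1 satisfies, in either mode,
$$Q_t-Q_s\le D\qquad(0\le s\le t\le T).\tag{13}$$

**Lemma 3 (Floor).** *We have $\sum_t\lambda_ty_t\ge-2A^2/h$. Moreover, if $z_t\in[0,1]$ and $\sum_tz_t\le rT$, then*
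$$\sum_t\lambda_t(\alpha y_t+1-z_t)\ge-Av_1+A\cdot\mathbf 1\{Q_T>0\}.$$

*Proof.* Call layer $j$ *active* if $t_j<\tau$. Other layers contribute nothing. We have $Q_\tau\ge-D-1$ by the definition of $\tau$, and $Q_{t_j}\le D$ by (13). So an active layer satisfies
$$\alpha\sum_{t_j<t\le\tau}y_t\ge-\alpha(2D+1)\ge-A.$$
As $\sum_{j<L}v_j\le2A/h$, the first claim follows.

Next, $\sum_{t_j<t\le\tau}(1-z_t)$ is nonnegative, and it is at least $n-rT=h$ if $\tau\ge t_{j+1}$. Since $hv_j=Av_{j+1}$, an active layer contributes at least
$$-Av_j+Av_{j+1}\mathbf 1\{\tau\ge t_{j+1}\}.$$
The indicator equals one for every active layer except possibly the last. So the contributions telescope to at least $-Av_1$.

If $Q_T>0$, then (13) shows that $Q_t>-D$ for all $t$, so $\tau=T\ge t_L$. All layers are then active and all indicators equal one. This adds $Av_L=A$. ∎

### A.2 Proof of regret bound

By (6) and Lemmas 2 and 3,
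$$\mathbb E\sum_{t>\pi}(V-R_t)\le-\mathbb E\sum_{t>t_0}(\phi_t+\lambda_t)y_t\le\frac{\sqrt T}2+\frac{2A^2}h=\mathcal O(\sqrt T).\tag{14}$$
Multiplicative mode is selected only if $\sigma=N$. So in both modes Lemma 2 gives
$$\max_{t\ge\pi}(Q_t-Q_\pi)\le(L+3)\sigma+(\alpha+1)\sqrt T.$$
Whether round $t$ belongs to the warm-up is determined by earlier requests. Hence $\bar m\,\mathbb E\sigma$ equals the expected warm-up reward, which is at most $G+1$. Thus
$$\bar m\,\mathbb E\max_{t\ge\pi}(Q_t-Q_\pi)\le(L+3)(G+1)+(\alpha+1)\sqrt T=\mathcal O(\sqrt T).\tag{15}$$
For $\pi=0$, substituting (14) and (15) into (12) proves Theorem 1. ∎

### A.3 Proof of competitive ratio

Let $(x_t^*)$ be optimal in (2), and put $z_t=c_t(x_t^*)$. Use $f_t(x_t^*)\le m_t$ for $t\le t_0$, and (5) for $t>t_0$. Dropping the terms $\phi_t(1-z_t)\ge0$ gives
$$\alpha\sum_tR_t-\mathsf{OPT}\ge\alpha\Big(S_{t_0}+\sum_{t>t_0}\phi_ty_t\Big)+\sum_t\lambda_t(\alpha y_t+1-z_t).$$
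A warm-up round increases $S$ by $(1-r)m_t$. So $S_{t_0}\ge0$ always, and $S_{t_0}\ge(1-r)G=\sqrt T/2$ in additive mode. By Lemma 2, the bracket is at least $-T^{1-L}$ in both modes. Lemma 3 now gives
$$\alpha\sum_tR_t-\mathsf{OPT}\ge-\alpha T^{1-L}-Av_1+A\cdot\mathbf 1\{Q_T>0\}.$$
By Lemma 1 and (13),
$$\alpha\Big(\sum_tR_t-\mathsf{ALG}\Big)\le\alpha(\alpha D+1)\mathbf 1\{Q_T>0\}\le A\cdot\mathbf 1\{Q_T>0\}.$$
Subtracting, and using $Av_1=A^L/h^{L-1}$, proves Theorem 2. ∎

## Appendix B. Proofs for lower bound and early retirement

A *request of value* $m_t\in[0,1]$ has $\mathcal X_t=\{0,1\}$, $c_t(x)=x$ and $f_t(x)=m_tx$.

### B.1 Proof of lower bound

Fix a deterministic algorithm, and define $Q_t$ and $S_t$ from its actual actions. Then $S_t=\sum_{i\le t}m_i(x_i-r)$, and feasibility means $Q_T\le0$.

For a small constant $\delta>0$, let $d=\delta\sqrt T$ if $\alpha$ is an integer, and $d=\delta\sqrt{T\log T}$ otherwise. Take $T$ large, so that $1\le d<T$. Put $k=\lfloor rT\rfloor$ and $u_j=(d/T)^{L-j}$ for $0\le j<L$. We assume $\beta(T)\le Tu_0$ and derive a contradiction. This proves the theorem with $\delta_\alpha=\delta^L$.

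*1) A constraint on every prefix.* Complete a prefix of length $t$ with requests of value zero. On this sequence $\alpha\cdot\mathsf{ALG}=\alpha S_t+\sum_{i\le t}m_i$, while the offline solution can accept the last $k$ requests of the prefix. Hence $\alpha S_t\ge-Tu_0-\sum_{i\le t-k}m_i$. In particular,
$$S_t\ge-2Tu_j\quad\text{whenever }m_i\le u_j\text{ for all }i\le t-k.\tag{16}$$

*2) Preventing the algorithm from saving.* Let
$$s_0=(T-Lk)^+,\qquad s_j=s_0+jk\quad(1\le j\le L-2),\qquad s=s_{L-1}=T-k.$$
If $\alpha$ is an integer, then $s_0<L$. Otherwise $s_0=0$ and $(Lk-T)/T\to Lr-1\in(0,r)$. In both cases $s-s_{L-2}=k-(Lk-T)^+\in(0,k]$.

Send value zero up to round $s_0$, and value $u_j$ in rounds $s_{j-1}<t\le s_j$ for $1\le j\le L-1$. By (16), $S_{s_j}\ge-2Tu_{j-1}$, and trivially $S_{s_{j-1}}\le Tu_{j-1}$. Therefore
$$Q_{s_j}-Q_{s_{j-1}}=\frac{S_{s_j}-S_{s_{j-1}}}{u_j}\ge-3d.$$
As $Q_{s_0}\ge-1$, we obtain
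$$Q_{s_j}\ge-3Ld\quad(0\le j\le L-1),\qquad S_s\le Tu_{L-1}=d.\tag{17}$$

Whatever is sent after round $s$, (16) gives $S_T\ge-2d$. Requests of value one leave $S-Q$ unchanged, and $Q_T\le0$. Completing a prefix with such requests shows that, on every continuation,
$$S_t-Q_t\ge-2d\qquad(t\ge s).\tag{18}$$
In particular, $Q_s\le3d$.

*3) Forcing a loss.* Let $W_i$ be a $\mathrm{Binomial}(i,r)$ variable minus its mean. Fix $\ell\le k$, and set $\Phi_i(q)=\mathbb E(q+W_{\ell-i}-3d)^+$ for $0\le i\le\ell$. These functions are nondecreasing and $1$-Lipschitz, and
$$\Phi_{i-1}(q)=r\Phi_i(q+1-r)+(1-r)\Phi_i(q-r).$$
In round $s+i$, with $q=Q_{s+i-1}$, send the value $m=\Phi_i(q+1-r)-\Phi_i(q-r)\in[0,1]$. For both actions $x\in\{0,1\}$,
$$m(x-r)=\Phi_i(q+x-r)-\Phi_{i-1}(q).$$
Summing over $i$, and using (17) to bound $\Phi_0(Q_s)$, gives
$$S_{s+\ell}=S_s+(Q_{s+\ell}-3d)^+-p,\qquad p:=\Phi_0(Q_s)\ge\mathbb E\big(W_\ell-3(L+1)d\big)^+.\tag{19}$$

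*4) Integer $\alpha$.* Take $\ell=k$. Since $Q_T\le0$, (19) gives $p=S_s-S_T\le3d$. Hence $\mathbb EW_k^+\le(3L+6)\delta\sqrt T$. For small $\delta$ this contradicts the central limit theorem.

*5) Non-integer $\alpha$.* Take $\ell=Lk-T$, so that $s+\ell-k=s_{L-2}$. By (16),
$$S_{s+\ell}\ge-2Tu_{L-2}=-2d^2/T.$$
By (17) and $Q_s\le3d$,
$$S_s\le Tu_{L-2}+\frac dT(Q_s-Q_{s_{L-2}})\le(3L+4)\frac{d^2}T.$$
If $Q_{s+\ell}>3d$, then (17) and (19) give $S_{s+\ell}-Q_{s+\ell}\le-2d-p$, and (18) forces $p=0$. Otherwise $p=S_s-S_{s+\ell}$. In both cases $p\le(3L+6)d^2/T$. Since $p\ge d\cdot\mathbb P(W_\ell>(3L+4)d)$,
$$\mathbb P\big(W_\ell>(3L+4)d\big)\le(3L+6)d/T=T^{-1/2+o(1)}.$$

We now use the normal approximation to binomial tails [19, §VII.6]: if $z\to\infty$ and $z=o(\ell^{1/6})$, then $\mathbb P\big(W_\ell>z\sqrt{\ell r(1-r)}\big)=e^{-(1+o(1))z^2/2}$. The probability above therefore equals $T^{-a\delta^2+o(1)}$, where
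$$a=\frac{(3L+4)^2}{2r(1-r)(Lr-1)}.$$
This is a contradiction once $a\delta^2<1/2$. ∎

### B.2 Proof of Proposition 1

(a) Complete an optimal retiring solution with idle actions, which does not lower its reward. Since $c_t(x)\le b_t(x)/\bar b$, it satisfies $\sum_tc_t(x_t^*)\le\rho T/\bar b$. The budget of the offline solution enters Appendix A only through Lemma 3, which holds with this larger budget for the new floor. Finally, $2\le L'\le L$ and $L'-1<\bar b/\rho$, so again $h=\Theta(T)$. The proofs in A.2 and A.3 now apply unchanged.

(b) Let $a=\underline b/(\bar b-\underline b)$ and $w=1/(2\alpha(1+a))$. Let $\mathcal A$ be an algorithm that may retire and has additive loss $\beta$. Let $\mathcal A'$ copy $\mathcal A$, but idle after $k=\lfloor rT\rfloor$ acceptances or after $\mathcal A$ retires. Then $\mathcal A'$ is feasible for (2).

Take a sequence of values at most $w$, on which $\mathcal A$ accepts $j$ more requests than $\mathcal A'$ and misses the last $e$ rounds. If $j\ge1$, the budget gives $ae\ge k+j-rT>j-1$, so $e\ge1$ and $j\le(1+a)e$. Hence in all cases $\alpha wj\le e/2$.

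Add $1/2$ to the reward of both actions in the last $e$ rounds. This raises $\mathsf{OPT}$ by $e/2$ and does not affect $\mathcal A$. So on the original sequence,
$$\mathsf{OPT}-\alpha\,\mathsf{ALG}(\mathcal A')\le\mathsf{OPT}+e/2-\alpha\,\mathsf{ALG}(\mathcal A)\le\beta.$$
Now apply Theorem 3 to $\mathcal A'$, with all values scaled by $w$.

(c) Let every request have value $\varepsilon$, so that $\mathsf{OPT}^{\rm ret}=\varepsilon\lfloor\rho T/\bar b\rfloor$. An algorithm with sublinear regret accepts $\rho T/\bar b-o(T)$ requests. As $\underline b>0$, it idles only $o(T)$ times, and so retires by round $\rho T/\bar b+o(T)$.

Raise the value to one in the last $\lfloor\chi T\rfloor$ rounds, where $\chi=\min\{r,(1-\rho/\bar b)/2\}$. For large $T$ the algorithm still earns at most $\varepsilon T$, whereas $\mathsf{OPT}\ge\lfloor\chi T\rfloor$. Since $\varepsilon>0$ is arbitrary, no finite ratio holds. ∎

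## Appendix C. Proofs for guarded re-solving algorithm

The event $\{t\le\pi\}$ depends only on requests before round $t$. By (E1), all actions planned up to round $\pi$ are executed. Also $S_t\ge0$ for $t\le\pi$: an override does not decrease $S$, and any other round starts with $S\ge1$ and decreases it by at most $r$.

### C.1 Proof of robustness

If $\pi\le N$, Appendix A.3 applies. If $\pi>N$, then (E4) did not hold in round $\pi$, so
$$S_\pi-\alpha Q_\pi^+\ge3\alpha^2\sqrt T-1-\alpha.$$
By (5) and Lemma 2, $\sum_tR_t-r\,\mathsf{OPT}\ge S_\pi-\sqrt T/2$. If $Q_T>0$, then $\zeta>\pi$ and $Q_\zeta\le Q_\pi^++(\alpha+1)\sqrt T$. Lemma 1 therefore gives
$$\mathsf{ALG}-r\,\mathsf{OPT}\ge S_\pi-\alpha Q_\pi^+-\big(\tfrac12+\alpha^2+\alpha\big)\sqrt T-1\ge\tfrac12\alpha^2\sqrt T-2-\alpha\ge0,$$
where the last step uses $T\ge36$. This proves Theorem 4(a). ∎

### C.2 Proof of worst-case regret

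*1) Estimation error.* Put $e_1=1$ and $e_t=\sup_\mu|\hat C_t(\mu)-C(\mu)|+1/(t-1)$ for $t\ge2$. We claim that, uniformly over distributions,
$$(\mathbb Ee_t^6)^{1/6}=\mathcal O(t^{-1/2}).\tag{20}$$
The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function of $i$ i.i.d. samples has uniform error above $z$ with probability at most $2e^{-2iz^2}$.

Attach an independent uniform variable $\omega_s\in[0,1]$ to each request. The events $\{\omega_s<c_s(x_s(\mu))\}$ are nested in $\mu$ and have probability $C(\mu)$. On a finite set of prices they are the tail events of a single random variable, so the inequality applies to their empirical frequencies. It extends to countable sets by monotone convergence. By monotonicity, the rationals and the jump points of $C$ determine the supremum in $e_t$. Averaging over the $\omega_s$ and applying Jensen's inequality gives (20).

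*2) One round.* Let $Y_t=Q_t/(T-t)=r-r_{t+1}$ for $t<T$, and let $\xi_t=c_t(x_t)-r_t$. Then
$$y_t=\xi_t-Y_{t-1},\qquad Y_t-Y_{t-1}=\frac{\xi_t}{T-t}.\tag{21}$$
Let $o_t$ be the indicator of an override. By (E3), $\sum_to_t\le\sqrt T+1$. For $t\le\pi$,
$$\mathbb E_{t-1}\xi_t\le e_t+o_t,\qquad \mathbb E_{t-1}R_t\ge V-\alpha(Y_{t-1}^++e_t).\tag{22}$$
The first bound follows from accuracy, or from $\xi_t\le1$ in an override.

For the second, put $z=Y_{t-1}^++e_t$. The bound is immediate if $\mu_t=0$ or $\alpha z\ge1$. Otherwise accuracy gives $C(\mu_t)\ge r_t-e_t\ge r(1-\alpha z)$. Since $\psi\ge0$ and $V\le1$,
$$\mathbb E_{t-1}R_t=\psi(\mu_t)+\mu_tC(\mu_t)\ge(1-\alpha z)(\psi(\mu_t)+r\mu_t)\ge V-\alpha z.$$

*3) Putting it all together.* Let $\Delta_t=\xi_t-\mathbb E_{t-1}\xi_t$, so that $|\Delta_t|\le1$, and let $M_t=\sum_{s\le t}\Delta_s$. For $t<\pi$, (21) and (22) give
$$Y_t^+\le\Big|\sum_{s\le t}\frac{\Delta_s}{T-s}\Big|+\sum_{s\le t}\frac{e_s+o_s}{T-s}.$$
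By orthogonality of martingale increments, the first term has mean at most $\sqrt{2/(T-t)}$. Summed over $t<T$, the second term is at most $\sum_s(e_s+o_s)$. So (20) and (22) yield
$$\mathbb E\sum_{t\le\pi}(V-R_t)=\mathcal O(\sqrt T).$$

Next, $y_s\le\xi_s$ whenever $Q_{s-1}\ge0$. Considering the last time at which $Q$ was nonpositive gives, for $t\le\pi$,
$$Q_t^+\le1+2\max_{s\le t}|M_s|+\sum_{s\le t}(e_s+o_s).\tag{23}$$
By Doob's inequality, $\mathbb E\max_{t\le\pi}Q_t^+=\mathcal O(\sqrt T)$.

The rounds after $\pi$ satisfy (14) and (15). When $\pi>N$, the same derivation applies with $\sigma=0$ and no floor. Substituting these four estimates into (12) proves Theorem 4(b). ∎

### C.3 Proof of logarithmic regret

Let $\mathcal P$ be regular. Constants may now depend on $\mathcal P$, so we may assume that $T$ is large.

*1) Consequences of regularity.* Since $C$ is continuous, each fixed price is almost surely not a jump point of $\mu\mapsto c_s(x_s(\mu))$. Each of these functions has countably many jumps, so by independence no two share a jump point, almost surely. The jumps of $\hat C_t$ are then at most $1/(t-1)$. Hence $\hat\mu_t$ is accurate, and (E2) almost surely never causes an exit.

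For all $\mu,\mu'\ge0$ we have $\psi(\mu')\ge\psi(\mu)-(\mu'-\mu)C(\mu)$. We use this three times.

- Taking $\mu=\mu^\star$ gives $V=\psi(\mu^\star)+r\mu^\star$.
- Taking $\mu'=\mu^\star$ and $\mu$ slightly larger gives $\psi(\mu^\star)>0$.
- Taking $\mu'=\mu^\star$ and $\mu=0$ gives $\bar m\le\psi(\mu^\star)+\mu^\star$.

Therefore
$$\kappa:=V-r\bar m\ge(1-r)\psi(\mu^\star)>0.$$

Let $g_t=\mathbb E_{t-1}y_t=C(\mu_t)-r$. There is a constant $K$ such that
$$\mathbb E_{t-1}R_t\ge V+\mu^\star g_t-Kg_t^2.\tag{24}$$
For $\mu_t$ near $\mu^\star$, this follows from (6) and $|\mu_t-\mu^\star|\le|g_t|/\nu$. For other prices, monotonicity of $C$ keeps $|g_t|$ away from zero, so the right side is negative for large $K$.

*2) The guard rarely intervenes.* Regularity gives $C(0)>r$. Fix $\varepsilon>0$ with
$$\varepsilon\le r/2,\qquad\alpha\varepsilon\le\kappa/2,\qquad r+\varepsilon\le C(0).$$
Let $\theta$ be the minimum of $\pi$, $T-2L$, and the first $t$ with $|Y_t|>\varepsilon$. This is a stopping time. For $t\le\theta$ we have $|Y_{t-1}|\le\varepsilon$, so (22) gives
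$$\mathbb E_{t-1}(S_t-S_{t-1})\ge\kappa/2-\alpha e_t.$$

Let $M'$ be the martingale part of $S$, and put
$$Z_t=1+\alpha\sum_{s\le t}e_s+|M'_t|+2\max_{s\le t}|M_s|,\qquad J_t=\sum_{s\le t}o_s.$$
The drift bound and (23) give, for $t\le\theta$,
$$S_t\ge1+\kappa t/2-Z_t,\qquad Q_t^+\le Z_t+J_t.$$
Both martingales have bounded increments. So (20) and the Azuma and Doob inequalities give $\mathbb EZ_t^6=\mathcal O(t^3)$.

Call $t\ge1$ *bad* if $Z_t>\kappa t/(8\alpha)$. By Markov's inequality this has probability $\mathcal O(t^{-3})$. An override in round $t+1\le\theta$ with $t\ge1$ requires $S_t<1$, so $t$ is bad. Hence $\mathbb EJ_\theta=\mathcal O(1)$.

With probability $1-\mathcal O(1/T)$, no $t\ge\sqrt T/2$ is bad. On this event $J_\theta\le\sqrt T/2+1<\sqrt T$. If also $\theta\ge N$, then
$$S_\theta-\alpha Q_\theta^+\ge\kappa\theta/2-2\alpha Z_\theta-\alpha\sqrt T\ge\kappa N/4-\alpha\sqrt T\ge3\alpha^2\sqrt T.$$
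So on this event neither (E3) nor (E4) holds in round $\theta+1$. If moreover $|Y_\theta|\le\varepsilon$, the remaining budget is at least $2L\cdot r/2\ge1$, so (E1) does not hold either. Then $\pi>\theta$, which forces $\theta=T-2L$.

With $U_t=(T-t)Y_t^2$, we conclude that
$$\mathbb E(T-\theta)\le\mathcal O(1)+\varepsilon^{-2}\,\mathbb EU_\theta.\tag{25}$$

*3) Putting it all together.* By (21), $g_t=\mathbb E_{t-1}\xi_t-Y_{t-1}$ and
$$U_t-U_{t-1}=-Y_{t-1}^2+2Y_{t-1}\xi_t+\frac{\xi_t^2}{T-t}.$$
Hence
$$\mathbb E_{t-1}(U_t-U_{t-1})+g_t^2=(\mathbb E_{t-1}\xi_t)^2+\frac{\mathbb E_{t-1}\xi_t^2}{T-t}.$$

For $t\le\theta$ we have $0<r_t\le C(0)\le1$, so $|\xi_t|\le1$. Outside overrides, $|\mathbb E_{t-1}\xi_t|\le e_t$. Here the upper bound is (22). The lower bound follows from accuracy if $\mu_t>0$, and from $C(0)\ge r_t$ if $\mu_t=0$. Summing up to $\theta$ and using (20),
$$\mathbb EU_\theta+\mathbb E\sum_{t\le\theta}g_t^2\le\sum_{t\le T}\mathbb Ee_t^2+\mathbb EJ_\theta+\sum_{t<T}\frac1{T-t}=\mathcal O(\log T).$$

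By (25), $\mathbb E(T-\theta)=\mathcal O(\log T)$. Since $2|Q_\theta|\le(T-\theta)+U_\theta$, also $\mathbb E|Q_\theta|=\mathcal O(\log T)$. All actions planned up to round $\theta$ are executed, so (24) gives
$$\mathsf{Regret}_{\mathcal P}(T)\le TV-\mathbb E\sum_{t\le\theta}R_t\le V\,\mathbb E(T-\theta)-\mu^\star\mathbb EQ_\theta+K\,\mathbb E\sum_{t\le\theta}g_t^2=\mathcal O(\log T).$$
This proves Theorem 4(c). ∎
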